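\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\title{Poincar\'e Inequalities, Stein's Kernels and Exponential Couplings in the High Dimensional CLT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be independent centered random vectors of $\bbr^d$ with a common nondegenerate covariance matrix $\Sigma$, each satisfying the Poincar\'e inequality $\Var f(X_k)\le U\,\bbe\|\Sigma^{1/2}\nabla f(X_k)\|^2$. Under this assumption, Arras and Houdr\'e bounded the $1$-Wasserstein distance between the normalized sum and the centered Gaussian law with covariance $\Sigma$. With no further assumption, we construct a coupling of these two laws whose Euclidean error exceeds
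\[
\frac{C}{\sqrt n}\left(\sqrt{(U-1)\Tr\Sigma}+t\sqrt{U\|\Sigma\|_{op}}\right)
\]
with probability at most $e^{-t}$, for all $t\ge1$, where $C$ is universal. Hence the $p$-Wasserstein distance obeys the same bound with $t=p$, for all $n\geq 1$ and all $p\ge1$. Neither log-concavity nor a density is required. For every $\Sigma$, every $p$ and every $U\ge4$, the Wasserstein bound is attained up to a universal factor as $n\to+\infty$.
\end{abstract}

\section*{Introduction}

A Poincar\'e inequality produces a square integrable Stein's kernel, and such a kernel yields a rate in the central limit theorem. Along these lines, Arras and Houdr\'e \cite[Theorem 3.3]{AH} proved that
\[
W_1(\mu_n,\gamma_\Sigma)\le \|\Sigma^{-1/2}\|_{op}\|\Sigma\|_{HS}\sqrt{\frac{U-1}{n}} .
\]
Here $\mu_n$ is the law of the normalized sum of $n$ independent copies of a centered vector $X$ with nondegenerate covariance $\Sigma$, the vector $X$ satisfies $\Var f(X)\le U\,\bbe\|\Sigma^{1/2}\nabla f(X)\|^2$, and $\gamma_\Sigma$ is the limiting Gaussian law. The method reaches $W_2$ \cite{CFP}, but it stops there, since the kernel may fail to be in $L^p$ for $p>2$. For such $p$, the bounds of order $\sqrt{d/n}$ known to us either assume log-concavity \cite{Fa,FK} or have a remainder depending on $d$, on $p$ and on the law of $X$ \cite{Bo24}. In all of them, a power of $p$ multiplies the dimensional factor. We prove that the assumption of \cite{AH} alone implies, for all $n\ge1$ and all $p\ge1$,
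\[
W_p(\mu_n,\gamma_\Sigma)\le \frac{C}{\sqrt n}\left(\sqrt{(U-1)\Tr\Sigma}+p\sqrt{U\|\Sigma\|_{op}}\right).
\]
A single coupling achieves this for all $p$. The summands may have different laws, provided that they share $\Sigma$ and the bound $U$.

The first section collects the tools, among them a family of norms adapted to tail estimates. The second section expands the conditional mean of a vector observed in Gaussian noise. The remainder of this expansion is so small in $L^2$ that it is negligible even on exponentially rare events, which is why a square integrable kernel is enough. The third section builds the coupling, proves the main theorem (Theorem \ref{thm:main}), shows that its order is optimal for $U\ge4$, and compares it with earlier work. Two auxiliary estimates are proved in the Appendix.

\section{Notations and Preliminaries}

We write $\|\cdot\|$ and $\langle\cdot;\cdot\rangle$ for the Euclidean norm and inner product on $\bbr^d$ and on its tensor powers. The operator and Hilbert--Schmidt norms of a linear map are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. For a random vector $\xi$, let $\|\xi\|_q=(\bbe\|\xi\|^q)^{1/q}$. The \emph{error} of a coupling $(Y,Y')$ is $\Delta=Y-Y'$, and $W_p$ is the infimum of $\|\Delta\|_p$ over all couplings of two given laws. The letters $C,c$ denote positive universal constants which may change from line to line. A random vector is \emph{isotropic} if it is centered with covariance $I_d$. The class $\mathcal P$ consists of the smooth functions on $\bbr^d$ which grow at most polynomially, as does each of their derivatives.

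Let $C_P(X)$ be the least $U$ such that
\begin{equation}\label{eq:P}
\Var f(X)\le U\,\bbe\|\nabla f(X)\|^2,\qquad f\in\mathcal C_c^\infty(\bbr^d).
\end{equation}
If \eqref{eq:P} holds and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:conc}
\psi(\lambda):=\bbe\, e^{\lambda(f(X)-\bbe f(X))}\le e^{U\lambda^2}\qquad\text{whenever } U\lambda^2\le1 .
\end{equation}
This is classical (see \cite{AS}): for $f$ smooth and bounded, \eqref{eq:P} applied to truncations of $e^{\lambda f/2}$ gives $\psi(\lambda)\le(1-U\lambda^2/4)^{-1}\psi(\lambda/2)^2$, and one iterates and then approximates. In particular, $\|X\|$ has an exponential moment and \eqref{eq:P} extends to $\mathcal P$.

The letter $G$ denotes a standard Gaussian vector of $\bbr^d$, independent of the other variables. The Hermite tensors are $H_j(x)=(-1)^je^{\|x\|^2/2}\nabla^je^{-\|x\|^2/2}$, so that $H_1(x)=x$, $H_2(x)=x\otimes x-I_d$, and $\bbe[H_j(G)f(G)]=\bbe\nabla^jf(G)$ for $f\in\mathcal P$. By hypercontractivity, for every tensor $B$ of order $j$,
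\begin{equation}\label{eq:hyper}
\|\langle B;H_j(G)\rangle\|_q\le (q-1)^{j/2}\sqrt{j!}\,\|B\|,\qquad q\ge2 .
\end{equation}
For $X=G$, the bound $\psi(\lambda)\le e^{\lambda^2/2}$ holds for all $\lambda$.

For $\ell\ge1$ and $\xi$ integrable, let $\xi^*$ be the nonincreasing rearrangement of $\|\xi\|$ on $(0,1)$, and set
\[
\|\xi\|_{(\ell)}:=e^{\ell}\int_0^{e^{-\ell}}\xi^*(u)\,du=\min_{t\ge0}\left\{t+e^\ell\,\bbe(\|\xi\|-t)_+\right\}.
\]
This is the conditional value-at-risk of \cite{RU}. It is a norm, it is monotone for the stochastic order of $\|\xi\|$, and conditional expectations contract it. The first formula gives
\begin{equation}\label{eq:tailnorm}
\bbp\left(\|\xi\|>\|\xi\|_{(\ell)}\right)\le e^{-\ell},\qquad \|\xi\|_{(\ell)}\le e^{\ell/q}\|\xi\|_q,\quad q\ge1 .
\end{equation}
The second one, with $t=A$, gives the following \emph{mixing property}. If $\varepsilon$ takes finitely many values and if, given each of them, the conditional norm of $\xi$ is at most $A$, then $\|\xi\|_{(\ell)}\le2A$.

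From now on, $M$ is a fixed invertible $d\times d$ matrix with $\|M\|_{op}\le1$. It will eventually be a multiple of $\Sigma^{1/2}$. The first lemma turns an interpolation into a coupling.

\begin{lem}\label{lem:flow}
Let $(Y_t)_{0\le t\le T}$ be a process in $\bbr^d$ with $\mathcal C^1$ paths and with $\bbe\int_0^T\|\dot Y_t\|^2dt<+\infty$. Let $\varepsilon$ be a random variable taking finitely many values. Then there is a coupling of the laws of $Y_0$ and $Y_T$ whose error satisfies, for all $\ell\ge1$,
\[
\|M\Delta\|_{(\ell)}\le\int_0^T\big\|M\,\bbe[\dot Y_t\mid Y_t,\varepsilon]\big\|_{(\ell)}\,dt ,
\]
as well as the same inequality for $\|\cdot\|_2$.
\end{lem}

\begin{proof}
Given $\varepsilon$, let $v^\varepsilon_t(y)$ be a jointly Borel version of $\bbe[\dot Y_t\mid Y_t=y,\varepsilon]$. The conditional laws of $Y_t$ form a weakly continuous solution of the continuity equation with the square integrable velocity field $v^\varepsilon$. By the superposition principle \cite[Theorem 8.2.1]{AGS}, such a solution is the family of marginals of a random absolutely continuous curve $\tilde Y$ which solves $\frac{d}{dt}\tilde Y_t=v_t^\varepsilon(\tilde Y_t)$ for almost every $t$. Then $(\tilde Y_t,\varepsilon)$ and $(Y_t,\varepsilon)$ have the same law for each $t$. Apply Minkowski's inequality to $\tilde Y_T-\tilde Y_0=\int_0^Tv^\varepsilon_t(\tilde Y_t)dt$.
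\end{proof}

A \emph{Stein's kernel} of a centered vector $X$ with $C_P(X)<+\infty$ is a matrix-valued map $\tau$ such that $\tau(X)$ is square integrable and
\begin{equation}\label{eq:stein}
\bbe[Xu(X)]=\bbe[\tau(X)\nabla u(X)],\qquad u\in\mathcal P .
\end{equation}
Linear test functions show that $\bbe\tau(X)$ is the covariance of $X$. When $X$ is isotropic and a kernel has been chosen, we set
\[
\delta(X)^2:=\bbe\|M(\tau(X)-I_d)\|_{HS}^2 .
\]
The next lemma adapts arguments of \cite{CFP,LNP} to the weight $M$.

\begin{lem}\label{lem:kernel}
Let $X,X_1,\dots,X_k$ be independent isotropic vectors with finite Poincar\'e constants.

(i) The vector $X$ has a Stein's kernel with $\delta(X)^2\le(C_P(X)-1)\|M\|_{HS}^2$.

(ii) Given kernels of $X_1,\dots,X_k$, the vector $\tilde X=k^{-1/2}\sum_iX_i$ has a kernel such that $\delta(\tilde X)^2\le k^{-2}\sum_i\delta(X_i)^2$.

(iii) There is a coupling of $\sum_iX_i$ and $\sqrt k\,G$ with $\|M\Delta\|_2^2\le k^{-1}\sum_i\delta(X_i)^2$.
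\end{lem}

\begin{proof}
(i) Let $(e_r)$ be an orthonormal eigenbasis of $M^TM$, with eigenvalues $(\lambda_r)$. For $u\in\mathcal P$, we have $|\bbe[\langle e_r;X\rangle u(X)]|\le C_P(X)^{1/2}\|\nabla u(X)\|_2$. Riesz's theorem gives a vector field $\tau_r$ with $\bbe\|\tau_r(X)\|^2\le C_P(X)$ which represents this functional of $\nabla u$. Then $\tau=\sum_re_r\tau_r^T$ is a kernel. Since $\bbe\tau_r(X)=e_r$,
\[
\delta(X)^2=\sum_r\lambda_r\,\bbe\|\tau_r(X)-e_r\|^2\le(C_P(X)-1)\sum_r\lambda_r .
\]

(ii) Let $\tau^{(i)}$ be the kernel of $X_i$. Applying \eqref{eq:stein} in each variable shows that $\tilde\tau(\tilde X)=\bbe[k^{-1}\sum_i\tau^{(i)}(X_i)\mid\tilde X]$ defines a kernel of $\tilde X$. The matrices $\tau^{(i)}(X_i)-I_d$ are independent and centered, so Jensen's inequality gives the bound.

(iii) Let $Y_t=\cos t\,\tilde X+\sin t\,G$, $0\le t\le\pi/2$. For $g\in\mathcal C_c^\infty(\bbr^d)$, \eqref{eq:stein} and Gaussian integration by parts give
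\[
\bbe[\dot Y_tg(Y_t)]=-\sin t\cos t\;\bbe[(\tilde\tau(\tilde X)-I_d)\nabla g(Y_t)]=-\cos t\;\bbe[(\tilde\tau(\tilde X)-I_d)G\,g(Y_t)].
\]
Hence $\|M\bbe[\dot Y_t\mid Y_t]\|_2\le\delta(\tilde X)\cos t$. Apply Lemma \ref{lem:flow} and multiply by $\sqrt k$.
\end{proof}

\section{Cumulant Tensors and Conditional Expectations}

In this section, $X$ is isotropic with $C_P(X)\le3$, $\tau$ is a Stein's kernel of $X$, and $\delta=\delta(X)$. The function $\Lambda(\theta)=\log\bbe e^{\langle\theta;X\rangle}$ is analytic near the origin, and $\kappa_j=\nabla^j\Lambda(0)$ is the cumulant tensor of order $j$. The Appell tensors $A_j(x)$ are the symmetric tensors, polynomial in $x$, defined by
\[
e^{\langle\theta;x\rangle-\Lambda(\theta)}=\sum_{j\ge0}\langle A_j(x);\theta^{\otimes j}\rangle .
\]
For a tensor $B$ of order $j$, put $P_B(x)=\langle A_j(x);B\rangle$ and $K_jB=\bbe[XP_B(X)]\in\bbr^d$. Thus
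\[
\nabla\Lambda(\theta)=\sum_{j\ge1}K_j\theta^{\otimes j},\qquad \langle x;K_jB\rangle=\frac1{j!}\langle\kappa_{j+1};x\otimes B\rangle,\qquad K_1=I_d .
\]
Let $B$ be symmetric of order $j\ge1$. The powers $\theta^{\otimes j}$ span the symmetric tensors, so the generating function shows that $\bbe P_B(X)=0$ and that $\partial_rP_B=P_{B_r}$, where $B_r$ is obtained by fixing the first index of $B$ at $r$. Consequently, for $B$ symmetric of order $j\ge0$,
\begin{equation}\label{eq:appell}
\bbe\nabla^iP_B(X)=\begin{cases}B,&i=j,\\0,&i\ne j,\end{cases}\qquad\qquad \|P_B(X)\|_2\le3^{j/2}\|B\| .
\end{equation}
The inequality follows by induction from $\|P_B(X)\|_2^2\le3\sum_r\|P_{B_r}(X)\|_2^2$. It holds for all $B$ by symmetrization, and it implies $\|K_j\|_{op}\le3^{j/2}$, since $X$ is isotropic.

\begin{lem}\label{lem:cumulant}
Let $j\ge2$. Then $\|MK_j\|_{HS}\le3^{j/2}\delta$. Moreover, if $B$ is a tensor of order $i\in\{1,2\}$ and $D$ is a tensor of order $j+1-i$, then
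\begin{equation}\label{eq:flat}
|\langle\kappa_{j+1};B\otimes D\rangle|\le j!\,3^{j/2}\|B\|\,\|D\| .
\end{equation}
\end{lem}

\begin{proof}
Let $D$ have order $j$. Since $\bbe\nabla P_D(X)=0$, \eqref{eq:stein} gives
\[
MK_jD=\bbe[M(\tau(X)-I_d)\nabla P_D(X)] .
\]
Also $\|\nabla P_D(X)\|_2\le3^{(j-1)/2}\|D\|$. So the norm of each row of $MK_j$ is at most $3^{(j-1)/2}$ times the $L^2$ norm of the same row of $M(\tau(X)-I_d)$. Summing the squares proves the first claim.

For $i=1$, \eqref{eq:flat} is the bound on $\|K_j\|_{op}$. For $i=2$, we may assume that $B$ and $D$ are symmetric. Consider the identity
\[
\langle B;\nabla^2\Lambda(\theta)\rangle=\bbe\big[\langle BX;X\rangle e^{\langle\theta;X\rangle-\Lambda(\theta)}\big]-\langle B;\nabla\Lambda(\theta)\otimes\nabla\Lambda(\theta)\rangle .
\]
Identifying the terms of degree $j-1$, and replacing $\theta^{\otimes(j-1)}$ by $D$ through linearity, gives
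\[
\frac{\langle\kappa_{j+1};B\otimes D\rangle}{(j-1)!}=\bbe[\langle BX;X\rangle P_D(X)]-\sum_{a=1}^{j-2}\langle B;(K_a\otimes K_{j-1-a})D\rangle .
\]
Now $P_D(X)$ is centered, and $\Var\langle BX;X\rangle\le12\|B\|^2$ by \eqref{eq:P}. The right-hand side is therefore at most $(2\sqrt3+j-2)3^{(j-1)/2}\|B\|\|D\|\le j\,3^{j/2}\|B\|\|D\|$ in absolute value.
\end{proof}

Hypercontractivity alone would bound $\|MK_jH_j(G)\|_q$ by a multiple of $q^{j/2}\delta$. The next lemma replaces the product $q\delta$ by the sum $q+\delta$.

\begin{lem}\label{lem:chaos}
For all $j\ge2$ and all $q\ge2$,
\[
\|MK_jH_j(G)\|_q\le C^j(qj)^{j/2-1}(\delta+q).
\]
\end{lem}

\begin{proof}
Write $G=(G'+G'')/\sqrt2$ with $G',G''$ independent and standard. Integration by parts against a test function of $G$ shows that
\[
H_j(G)=2^{j/2}\,\bbe[H_2(G')\otimes H_{j-2}(G'')\mid G].
\]
It is thus enough to bound $\xi=MK_j(H_2(G')\otimes H_{j-2}(G''))$. For $1\le r\le d$ and $I\in\{1,\dots,d\}^{j-2}$, let $B_{r,I}$ be the symmetric matrix whose entry $(a,b)$ is the entry $(r,(a,b,I))$ of $MK_j$. Let $F$ be the vector with coordinates $F_{r,I}=\langle B_{r,I};H_2(G')\rangle$, so that $\xi_r=\sum_IF_{r,I}H_{j-2}(G'')_I$. Conditionally on $G'$, apply \eqref{eq:hyper} to each $\xi_r$, and Minkowski's inequality in $L^{q/2}$ to $\sum_r\xi_r^2$. This gives
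\[
\|\xi\|_q\le(qj)^{j/2-1}\|F\|_q .
\]
Applying $M$ to one index of a tensor does not increase its norm. So, by Lemma \ref{lem:cumulant} and the symmetry of $\kappa_{j+1}$, the matrices $B_{r,I}$ satisfy the hypotheses of Lemma \ref{lem:quadratic} of the Appendix with $A=3^{j/2}\delta$ and $\beta=3^{j/2}$. Hence $\|F\|_q\le4\cdot3^{j/2}(\delta+q)$.
\end{proof}

\begin{prop}\label{prop:expansion}
There is a universal $C_0\geq 1$ with the following property. Let $Y=aX+W+\sigma G$, where $X,W,G$ are independent, $0\le a\le2$ and $\sigma>0$. For $k\ge2$, let
\[
r_k=\bbe\Big[X-\sum_{j=1}^{k-1}\Big(\frac a\sigma\Big)^jK_jH_j(G)\ \Big|\ Y\Big].
\]
Then, for all $1\le\ell\le\sigma^2/C_0$,
\begin{equation}\label{eq:expansion}
\|Mr_2\|_{(\ell)}\le C\,\frac{\delta+\ell}{\sigma^2},\qquad \|Mr_3\|_{(\ell)}\le C\,\frac{(\delta+\ell)\sqrt\ell}{\sigma^3}.
\end{equation}
\end{prop}

\begin{proof}
Let $J=\lceil\ell\rceil+2$, so that $3\le J\le4\ell$. We first bound $r_J$ in $L^2$. Let $g$ be a bounded Borel function and let $u(x)=\bbe g(ax+W+\sigma G)$. Then $u\in\mathcal P$ and
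\[
\nabla^ju(x)=(a/\sigma)^j\,\bbe[H_j(G)g(ax+W+\sigma G)].
\]
By \eqref{eq:hyper} with $q=2$ and duality, $\|\nabla^Ju(X)\|_2\le(a/\sigma)^J\sqrt{J!}\,\|g(Y)\|_2$. Set
\[
\tilde u=u-\sum_{j=0}^{J-1}P_{\bbe\nabla^ju(X)} .
\]
By \eqref{eq:appell}, $\bbe\nabla^i\tilde u(X)=0$ for $i<J$, and $\nabla^J\tilde u=\nabla^Ju$. Applying the Poincar\'e inequality $J-1$ times, entry by entry, gives
\[
\|\nabla\tilde u(X)\|_2\le3^{(J-1)/2}\|\nabla^Ju(X)\|_2\le\big(2\sqrt{3J}/\sigma\big)^J\|g(Y)\|_2 .
\]
On the other hand,
\[
\bbe[r_Jg(Y)]=\bbe[Xu(X)]-\sum_{j=1}^{J-1}K_j\bbe\nabla^ju(X)=\bbe[X\tilde u(X)]=\bbe[(\tau(X)-I_d)\nabla\tilde u(X)].
\]
Multiply by $M$ and use the Cauchy--Schwarz inequality in each coordinate. Taking the supremum over $g$ coordinate by coordinate, and summing the squares, gives $\|Mr_J\|_2\le\delta(2\sqrt{3J}/\sigma)^J$. Since $\ell e^{\ell/2}\le4^J$, \eqref{eq:tailnorm} with $q=2$ yields
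\[
\|Mr_J\|_{(\ell)}\le\frac\delta\ell\Big(\frac{C\sqrt\ell}\sigma\Big)^J .
\]

Next, let $2\le j<J$ and $q=2+\ell/j$. Then $e^{\ell/q}\le e^j$, $q\le3\ell$ and $qj\le9\ell$. By \eqref{eq:tailnorm} and Lemma \ref{lem:chaos},
\[
\Big(\frac a\sigma\Big)^j\|MK_jH_j(G)\|_{(\ell)}\le\frac{\delta+\ell}\ell\Big(\frac{C\sqrt\ell}\sigma\Big)^j .
\]
Conditional expectations contract the norm, so for $k\in\{2,3\}$,
\[
\|Mr_k\|_{(\ell)}\le\frac{\delta+\ell}\ell\sum_{j=k}^J\Big(\frac{C\sqrt\ell}\sigma\Big)^j .
\]
For $C_0$ large enough, the ratio of this geometric sum is at most $1/2$, and \eqref{eq:expansion} follows.
\end{proof}

\begin{rem}
Bounding a transport distance by an integrated velocity goes back to Otto and Villani \cite{OV}. It was combined with Stein's kernels in \cite{LNP} and with Hermite expansions of the score in \cite{Bo20}. A version for the excess of the coupling error over a threshold appears in \cite{LA}. Iterating a Poincar\'e inequality along derivatives is a standard device in higher order concentration \cite{GS}, and Appell tensors are used in recent work on the Kannan--Lov\'asz--Simonovits conjecture, for instance in \cite{BK}. Lemma \ref{lem:chaos} is in the spirit of Lata{\l}a's estimates for Gaussian chaoses \cite{La}. It is proved directly because the dependence on $j$ matters here.
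\end{rem}

\section{Exponential Couplings and High Dimensional CLTs}

Proposition \ref{prop:expansion} controls events of probability $e^{-\ell}$ only when a Gaussian component of variance at least $C_0\ell$ is present. Rarer events are handled by discarding the distant pairs of a coupling and matching them again.

Call $f$ \emph{$M$-Lipschitz} if $|f(x)-f(y)|\le\|M(x-y)\|$ for all $x,y$. Such a function is $1$-Lipschitz. For $v,w\ge0$, let $\mathcal K(v,w)$ be the set of probability measures $\nu$ on $\bbr^d$ such that, for every $M$-Lipschitz $f$,
\[
4\log\int_{\bbr^d} e^{f/4}d\nu\le\bbe f(\sqrt v\,G)+w .
\]
This set is convex, and its elements have a finite first moment.

\begin{lem}\label{lem:rematch}
Let $\nu,\nu'\in\mathcal K(v,w)$, let $\ell_0\ge1$, and let $\Delta$ be the error of a coupling of $\nu$ and $\nu'$. Then there is another coupling of $\nu$ and $\nu'$ whose error $\Delta'$ satisfies, for all $\ell\ge1$,
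\begin{align}
\|M\Delta'\|_{(\ell)}&\le4w+16\max(\ell,\ell_0)+16,\label{eq:re1}\\
\|M\Delta'\|_{(\ell)}&\le\|M\Delta\|_{(\ell)}+16e^{\ell-\ell_0}.\label{eq:re2}
\end{align}
\end{lem}

\begin{proof}
Put $R(\ell)=4w+16\ell$. Let $\alpha\le e^\ell\nu$ and $\alpha'\le e^\ell\nu'$ be probability measures, and let $f$ be $M$-Lipschitz. By Jensen's inequality, $\int fd\alpha\le4\ell+w+\bbe f(\sqrt vG)$. Adding the same bound for $-f$ and $\alpha'$ gives $\int fd\alpha-\int fd\alpha'\le R(\ell)/2$. By the Kantorovich--Rubinstein theorem and Markov's inequality, some coupling of $\alpha$ and $\alpha'$ gives mass at least $1/2$ to $\{\|M(x-y)\|\le R(\ell)\}$.

Keep the restriction of the given coupling to $\{\|M(x-y)\|\le R(\ell_0)\}$. The unmatched parts of $\nu$ and $\nu'$ have the same mass $z_0=\bbp(\|M\Delta\|>R(\ell_0))$. Suppose that, at stage $i\geq 0$, the unmatched parts have mass $z_i>0$. Apply the previous paragraph to their normalizations, with $\ell=\max(\ell_0,\log(1/z_i))$. Multiply the resulting coupling by $z_i$ and keep its restriction to $\{\|M(x-y)\|\le R(\ell)\}$. Then $z_{i+1}\le z_i/2$, so the kept pieces add up to a coupling of $\nu$ and $\nu'$. Let $\Delta'$ be its error.

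Let $\ell\ge\ell_0$. A pair with $\|M(x-y)\|>R(\ell)$ can only be kept at a stage where $z_i<e^{-\ell}$, and these stages have total mass less than $e^{-\ell}$. Thus $\bbp(\|M\Delta'\|>R(\ell))\le e^{-\ell}$. By integration,
\[
\bbe\big(\|M\Delta'\|-R(\ell)\big)_+\le16e^{-\ell},\qquad\ell\ge\ell_0 ,
\]
which gives \eqref{eq:re1}. Next, only pairs beyond $R(\ell_0)$ were discarded, so $\min(\|M\Delta'\|,R(\ell_0))$ is stochastically dominated by $\|M\Delta\|$. The remaining part $(\|M\Delta'\|-R(\ell_0))_+$ has norm at most $16e^{\ell-\ell_0}$, by \eqref{eq:tailnorm} with $q=1$. This gives \eqref{eq:re2}.
\end{proof}

We now treat summands with Poincar\'e constant at most $3$. Replacing them one by one with Gaussian vectors and using the first bound in \eqref{eq:expansion} would produce a harmonic series, hence a logarithmic loss. Instead, a Gaussian component is first created along a path which preserves the covariance and, on average, the third cumulant.

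\begin{prop}\label{prop:core}
Let $X_1,\dots,X_{2N}$ be independent isotropic vectors with $C_P(X_i)\le3$ and with given Stein's kernels. Let $h\ge0$ satisfy $\sum_{i}\delta(X_i)^2\le2Nh^2$. Then there is a coupling of $X_1+\dots+X_{2N}$ and $\sqrt{2N}\,G$ such that, for all $\ell\ge1$,
\[
\|M\Delta\|_{(\ell)}\le C(h+\ell).
\]
\end{prop}

\begin{proof}
Order the vectors so that $\delta_i:=\delta(X_i)$ is nondecreasing. Then, for $1\le m\le N$,
\begin{equation}\label{eq:order}
\sum_{i\le2m}\delta_i^2\le2mh^2,\qquad\sum_{i\le2m}\delta_i\le2mh .
\end{equation}
Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$ be independent symmetric signs, independent of the $X_i$. Let $(X_i^+,X_i^-)$ be $(X_{2i-1},X_{2i})$ if $\varepsilon_i=1$, and $(X_{2i},X_{2i-1})$ otherwise. With $\eta=2-2^{2/3}\in(0,1)$, set
\[
T_m=\sum_{i\le2m}X_i,\qquad V_m=2^{1/3}\sum_{i\le m}X_i^++\sqrt{\eta m}\,G,\qquad C_1=C_0/\eta .
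\]

\medskip\noindent\emph{Step 1: the laws of $T_m$, $V_m$ and $\sqrt{2m}\,G$ belong to $\mathcal K(2m,2h+2m)$.}
Let $V$ be one of these vectors and let $f$ be $M$-Lipschitz. By convexity of $\mathcal K$, we may condition on $\varepsilon$. Lemma \ref{lem:kernel} (iii) and \eqref{eq:order} give
\[
\bbe f(V)-\bbe f(\sqrt{2m}\,G)\le2^{1/3}\sqrt2\,h\le2h .
\]
The vector $V$ is a linear combination of the $X_i$ and of $G$. The squares of the coefficients add up to $2m$, and the coefficients of the $X_i$ are at most $2^{1/3}$. Integrate one variable at a time, using \eqref{eq:conc} or its Gaussian counterpart. This gives $4\log\bbe e^{(f(V)-\bbe f(V))/4}\le3m/2$, and the claim follows.

\medskip\noindent\emph{Step 2: enlarging the Gaussian component.}
Let $1\le m<m'\le\min(2m,N)$. We construct a coupling of $V_m+T_{m'}-T_m$ and $V_{m'}$ such that
\begin{equation}\label{eq:step2}
\|M\Delta\|_{(\ell)}\le C(h+\ell)\sqrt{\ell/m}\qquad\text{for all }1\le\ell\le m/C_1 .
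\end{equation}
For $0\le t\le1$, let $b_t=1-t$ and $a_t=(2-b_t^3)^{1/3}$. Then $a_t^2+b_t^2\le2$, $|\dot a_t|\le1$, and $a_t^2\dot a_t=-b_t^2\dot b_t=b_t^2$. Put
\[
\sigma_t^2=\eta m+(m'-m)(2-a_t^2-b_t^2)\ge\eta m,
\]
\[
Y_t=2^{1/3}\sum_{i\le m}X_i^++\sum_{m<i\le m'}(a_tX_i^++b_tX_i^-)+\sigma_tG .
\]
Thus $Y_0=V_m+T_{m'}-T_m$ and $Y_1=V_{m'}$. Given $\varepsilon$, expand the conditional mean of each $X_i^\pm$, $m<i\le m'$, as in Proposition \ref{prop:expansion}, with remainder $r_3$. In $\bbe[\dot Y_t\mid Y_t,\varepsilon]$, the coefficient of $\bbe[G\mid Y_t,\varepsilon]$ is
\[
\dot\sigma_t+(m'-m)\frac{a_t\dot a_t+b_t\dot b_t}{\sigma_t}=0 .
\]
Writing $K_2^{(i)}$ for the operator $K_2$ of $X_i$, we are left with
\[
\bbe[\dot Y_t\mid Y_t,\varepsilon]=\frac{b_t^2}{\sigma_t^2}\,\bbe[Q\mid Y_t,\varepsilon]+\mathcal R_t,\qquad Q=\sum_{m<i\le m'}\varepsilon_i\big(K_2^{(2i-1)}-K_2^{(2i)}\big)H_2(G).
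\]
Here $\mathcal R_t$ is the sum of the remainders, each multiplied by $\dot a_t$ or $\dot b_t$. For $\ell\le m/C_1$ we have $\sigma_t^2\ge C_0\ell$. So \eqref{eq:expansion}, the mixing property and \eqref{eq:order} give
\[
\|M\mathcal R_t\|_{(\ell)}\le\frac{C\sqrt\ell}{\sigma_t^3}\sum_{i\le2m'}(\delta_i+\ell)\le C(h+\ell)\sqrt{\ell/m}.
\]
To bound $Q$, take $q=2\ell$ in \eqref{eq:tailnorm}. Apply Khintchine's inequality for Euclidean vectors conditionally on $G$, then Minkowski's inequality in $L^{q/2}$, and finally Lemma \ref{lem:chaos} with $j=2$:
\[
\|MQ\|_{(\ell)}\le C\sqrt q\,\Big(\sum_{i\le2m'}\|MK_2^{(i)}H_2(G)\|_q^2\Big)^{1/2}\le C\sqrt{\ell m}\,(h+\ell).
\]
Since $\sigma_t^2\ge\eta m$, Lemma \ref{lem:flow} gives \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: removing the remaining summands.}
There is a coupling of $V_N$ and $\sqrt{2N}\,G$ such that
\begin{equation}\label{eq:step3}
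\|M\Delta\|_{(\ell)}\le C(h+\ell)\qquad\text{for all }1\le\ell\le N/C_1 .
\end{equation}
Indeed, take now $a_t=2^{1/3}(1-t)$, $\sigma_t^2=N(2-a_t^2)\ge\eta N$ and $Y_t=a_t\sum_{i\le N}X_i^++\sigma_tG$. Expand with the remainder $r_2$. The coefficient of $\bbe[G\mid Y_t,\varepsilon]$ is $\dot\sigma_t+Na_t\dot a_t/\sigma_t=0$. As above,
\[
\big\|M\bbe[\dot Y_t\mid Y_t,\varepsilon]\big\|_{(\ell)}\le\frac C{\sigma_t^2}\sum_{i\le2N}(\delta_i+\ell)\le C(h+\ell),
\]
and Lemma \ref{lem:flow} applies.

\medskip\noindent\emph{Step 4: assembling the couplings.}
Let $m$ run through the distinct values $1,2,4,\dots,N$ of $\min(2^j,N)$. We define inductively a coupling of $T_m$ and $V_m$, with error $\Delta_m$. For $m=1$, apply Lemma \ref{lem:rematch} with $\ell_0=1$ to any coupling. To pass from $m$ to the next value $m'$, add the same independent copy of $T_{m'}-T_m$ to both vectors. Glue the result to the coupling of Step 2 along their common marginal, and apply Lemma \ref{lem:rematch} with $\ell_0=m'$. This construction does not depend on $\ell$. By Step 1, \eqref{eq:re1}, \eqref{eq:re2} and \eqref{eq:step2},
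\begin{align}
\|M\Delta_m\|_{(\ell)}&\le32(h+m+\ell),&&\ell\ge1,\label{eq:rec1}\\
\|M\Delta_{m'}\|_{(\ell)}&\le\|M\Delta_m\|_{(\ell)}+C(h+\ell)\sqrt{\ell/m}+16e^{\ell-m'},&&1\le\ell\le m/C_1 .\label{eq:rec2}
\end{align}
Finally, glue the coupling of $T_N$ and $V_N$ to that of Step 3, and apply Lemma \ref{lem:rematch} with $\ell_0=N$. Let $\Delta$ be the resulting error.

Fix $\ell\ge1$. If $N<C_1\ell$, then \eqref{eq:re1} gives $\|M\Delta\|_{(\ell)}\le32(h+N+\ell)\le C(h+\ell)$. Otherwise, let $m_*$ be the first value of $m$ with $m\ge C_1\ell$, so that $m_*\le2C_1\ell$. Use \eqref{eq:rec1} at $m_*$ and \eqref{eq:rec2} at every later step. The terms $\sqrt{\ell/m}$ and $e^{\ell-m'}$ are at most $1$ and decrease geometrically. Hence $\|M\Delta_N\|_{(\ell)}\le C(h+\ell)$. By \eqref{eq:step3} and \eqref{eq:re2}, the same bound holds for $\Delta$.
\end{proof}

We can now state the main result. Its hypothesis \eqref{eq:PSigma} is that of \cite[Theorem 3.3]{AH}. There it is written for vector-valued test functions of mean zero. The two forms are equivalent, as one sees by working coordinatewise and subtracting a multiple of a wide cutoff function.

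\begin{thm}\label{thm:main}
Let $d,n\ge1$. Let $X_1,\dots,X_n$ be independent centered random vectors of $\bbr^d$ with the same nondegenerate covariance matrix $\Sigma$, such that
\begin{equation}\label{eq:PSigma}
\Var f(X_i)\le U_i\,\bbe\langle\Sigma\nabla f(X_i);\nabla f(X_i)\rangle,\qquad f\in\mathcal C_c^\infty(\bbr^d).
\end{equation}
Let $U=\max_iU_i$ and $\bar U=n^{-1}\sum_iU_i$. Let $\mu_n$ be the law of $n^{-1/2}\sum_iX_i$, and let
\[
\mathcal D=\sqrt{(\bar U-1)\Tr\Sigma}.
\]
Then there is a coupling $(S_n,Z)$ of $\mu_n$ and $\gamma_\Sigma$ such that, for all $t\ge1$,
\begin{equation}\label{eq:maintail}
\bbp\left(\|S_n-Z\|>\frac C{\sqrt n}\Big(\mathcal D+t\sqrt{U\|\Sigma\|_{op}}\Big)\right)\le e^{-t},
\end{equation}
where $C$ is universal. In particular, for all $p\ge1$,
\begin{equation}\label{eq:mainWp}
W_p(\mu_n,\gamma_\Sigma)\le\frac C{\sqrt n}\Big(\mathcal D+p\sqrt{U\|\Sigma\|_{op}}\Big).
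\end{equation}
Also, $W_2(\mu_n,\gamma_\Sigma)\le\mathcal D/\sqrt n$. Moreover, for any Stein's kernels $\tau_i$ of the $X_i$, all three conclusions hold with $\mathcal D$ replaced by the Stein discrepancy
\[
\mathcal D_\tau=\Big(\frac1n\sum_{i=1}^n\bbe\|(\tau_i(X_i)-\Sigma)\Sigma^{-1/2}\|_{HS}^2\Big)^{1/2}.
\]
\end{thm}

\begin{proof}
Take $M=\Sigma^{1/2}/\|\Sigma\|_{op}^{1/2}$. The vectors $X_i'=\Sigma^{-1/2}X_i$ are isotropic, with $C_P(X_i')\le U_i$; in particular $U_i\geq 1$. Their kernels correspond to those of the $X_i$ through $\tau_i'(X_i')=\Sigma^{-1/2}\tau_i(X_i)\Sigma^{-1/2}$. Thus
\[
\bar\delta:=\Big(\frac1n\sum_i\delta(X_i')^2\Big)^{1/2}=\frac{\mathcal D_\tau}{\|\Sigma\|_{op}^{1/2}} .
\]
By Lemma \ref{lem:kernel} (i), the kernels can be chosen so that $\mathcal D_\tau\le\mathcal D$. It is therefore enough to work with $\mathcal D_\tau$. The bound on $W_2$ is Lemma \ref{lem:kernel} (iii).

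Let $k=\lceil2U\rceil\le3U$, and write $n=2Nk+r$ with $0\le r<2k$. Set aside the $r$ vectors with the smallest $\delta(X_i')$, and let $V$ be their sum divided by $\sqrt k$. If $r\geq 1$, Lemma \ref{lem:block} of the Appendix gives $C_P(V)\le(2r+2U)/k\le5$. By \eqref{eq:conc} and Lemma \ref{lem:kernel} (iii), the laws of $V$ and of $\sqrt{r/k}\,G$ belong to $\mathcal K(r/k,\bar\delta/\sqrt k+2)$. Lemma \ref{lem:rematch} with $\ell_0=1$ then couples them so that
\begin{equation}\label{eq:pieces}
\|M\Delta\|_{(\ell)}\le C\big(\bar\delta/\sqrt k+\ell\big),\qquad\ell\ge1 .
\end{equation}

If $N\ge1$, split the other vectors into $2N$ groups of size $k$. Let $\tilde X_1,\dots,\tilde X_{2N}$ be the sums of these groups divided by $\sqrt k$. They are independent and isotropic, and $C_P(\tilde X_j)\le3$ by Lemma \ref{lem:block}. Since $n\le4Nk$, Lemma \ref{lem:kernel} (ii) gives
\[
\frac1{2N}\sum_j\delta(\tilde X_j)^2\le\frac{n\bar\delta^2}{2Nk^2}\le\frac{2\bar\delta^2}k .
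\]
By Proposition \ref{prop:core}, some coupling of $\sum_j\tilde X_j$ and $\sqrt{2N}\,G$ also satisfies \eqref{eq:pieces}.

Take the two couplings independent, add them and multiply by $\sqrt k$. This couples $\sum_iX_i'$ and $\sqrt n\,G$ with $\|M\Delta\|_{(\ell)}\le C(\bar\delta+\ell\sqrt U)$ for all $\ell\ge1$. Apply $n^{-1/2}\Sigma^{1/2}$ to both vectors. Then \eqref{eq:tailnorm} gives \eqref{eq:maintail}, and integrating this tail bound gives \eqref{eq:mainWp}.
\end{proof}

Both terms of \eqref{eq:mainWp} are needed, whatever the covariance.

\begin{prop}\label{prop:sharp}
Let $\Sigma$ be a nondegenerate covariance matrix and let $U\ge4$. There are independent and identically distributed centered vectors with covariance $\Sigma$, satisfying \eqref{eq:PSigma} with $U_i=U$, such that for all $p\ge1$,
\[
\liminf_{n\to+\infty}\sqrt n\,W_p(\mu_n,\gamma_\Sigma)\ge c\Big(\sqrt{U\Tr\Sigma}+p\sqrt{U\|\Sigma\|_{op}}\Big).
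\]
\end{prop}

\begin{proof}
Let $\Gamma_\alpha$ be a gamma variable with shape $\alpha=4/U\le1$ and scale $1$. Its hazard rate is at least $1$, since $\int_x^\infty y^{\alpha-1}e^{-y}dy\le x^{\alpha-1}e^{-x}$. It is therefore a $1$-Lipschitz image of a standard exponential variable, whose Poincar\'e constant is $4$. So $\xi=(\Gamma_\alpha-\alpha)/\sqrt\alpha$ has $C_P(\xi)\le U$. Let $(e_r)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $(\lambda_r)$. Let $X_1=\sum_r\sqrt{\lambda_r}\,\xi_re_r$, where the $\xi_r$ are independent copies of $\xi$. By tensorization, \eqref{eq:PSigma} holds.

The $r$-th coordinate of $S_n$ has the law of $\sqrt{\lambda_r}\,\zeta$, where $\zeta=(\Gamma_m-m)/\sqrt m$ and $m=4n/U$. Let $g$ be a standard normal variable, and let $w_p$ be the $p$-Wasserstein distance between the laws of $\zeta$ and $g$. Every coupling has $\bbe\|\Delta\|\ge(\sum_r(\bbe|\langle\Delta;e_r\rangle|)^2)^{1/2}$. Using also the projection on a top eigenvector,
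\begin{equation}\label{eq:lower}
W_p(\mu_n,\gamma_\Sigma)\ge\max\Big(w_1\sqrt{\Tr\Sigma},\ w_p\sqrt{\|\Sigma\|_{op}}\Big).
\end{equation}
Since $\bbe e^{i\zeta}=\exp(-\frac12-\frac i{3\sqrt m}+O(\frac1m))$, the test function $\sin$ gives $\liminf\sqrt m\,w_1\ge e^{-1/2}/3$.

Let now $p\ge3$ be an odd integer. The cumulants of $\zeta$ are nonnegative, and the third one is $2/\sqrt m$. The moment--cumulant formula and H\"older's inequality give
\[
\binom p3\frac2{\sqrt m}\,\bbe g^{p-3}\le\bbe\zeta^p-\bbe g^p\le p\,w_p\big(\|g\|_{p+1}+w_p\big)^{p-1}.
\]
Here $w_p\to0$ by Theorem \ref{thm:main}, and $\bbe g^{p+1}=p(p-2)\bbe g^{p-3}$. Hence
\[
\liminf_{n\to+\infty}\sqrt m\,w_p\ge\frac{p-1}{3p}\|g\|_{p+1}^2\ge cp .
\]
As $w_p$ is nondecreasing in $p$, the lower bound $cp$ holds for all $p\ge1$, with a smaller $c$. Together with \eqref{eq:lower}, this proves the claim.
\end{proof}

\begin{rem}
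(i) The bound of \cite[Theorem 3.3 and Remark 3.5 (i)]{AH} on $W_1$ is $\|\Sigma^{-1/2}\|_{op}\|\Sigma\|_{HS}\sqrt{(\bar U-1)/n}$. It is at least $\mathcal D/\sqrt n$, because $\Tr\Sigma\le\|\Sigma^{-1}\|_{op}\|\Sigma\|_{HS}^2$. So Theorem \ref{thm:main} contains it. The bound on $W_2$ is only an anisotropic form of the theorem of Courtade, Fathi and Pananjady \cite[Theorem 4.1]{CFP}, and is not claimed as new. The contribution is \eqref{eq:maintail}, together with \eqref{eq:mainWp} for $p>2$. For instance, if $\Sigma=I_d$ and $U$ is bounded, the rate $\sqrt{d/n}$ persists for all $p\le\sqrt d$.

(ii) For identically distributed log-concave vectors, Fang and Koike \cite[Theorem 1.2]{FK}, improving on Fathi \cite{Fa}, proved
\[
W_p(\mu_n,\gamma_\Sigma)\le C\sqrt{\Tr\Sigma}\left(\frac{p\sqrt{\varpi_d}}{\sqrt n}+\frac{p^{3/2}\varpi_d\log(2d)}n+\frac{p^{5/2}}{n\sqrt{\varpi_d\log(2d)}}\right).
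\]
Here $\varpi_d$ is the supremum of the Poincar\'e constants of isotropic log-concave laws on $\bbr^d$, now known to be bounded \cite{BKL,SZ}. One may take $U=\varpi_d$ in that setting, and \eqref{eq:mainWp} is then at most a constant times the first term alone. The product $p\sqrt{\Tr\Sigma}$ is replaced by the sum $\sqrt{\Tr\Sigma}+p\|\Sigma\|_{op}^{1/2}$, and log-concavity is no longer assumed.

(iii) For identically distributed isotropic vectors satisfying a Poincar\'e inequality, Bonis \cite[Section 1]{Bo24} obtained $\sqrt n\,W_p\le\frac13\sqrt{2(p-1)(U-1)d}+o(1)$ for $p\geq 2$. His leading constant is explicit, whereas ours is not. His remainder depends on $d$, on $p$ and on the law, whereas \eqref{eq:mainWp} holds for every $n$.

(iv) The bounds on $W_p$ of \cite{LNP} require a kernel in $L^p$, which \eqref{eq:PSigma} does not provide. For $p>2$ and $a=1/(p-1)$, consider the density proportional to $|x|^a$ on $[-1,1]$. It satisfies a Poincar\'e inequality, by the Cauchy--Schwarz inequality and the integrability of $|x|^{-a}$. Its only kernel, $(1-|x|^{a+2})/((a+2)|x|^a)$, is not in $L^p$ of this measure. Moment assumptions alone give the larger order $d/\sqrt n$ already for $W_2$, and this cannot be improved in general \cite{Zh,Bo20,FSWW}. The entropic bound of \cite{Ma} under a Poincar\'e inequality leads, through Talagrand's inequality, to $W_2$.

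(v) In dimension one, couplings with an exponential tail on the scale $n^{-1/2}$ are known under exponential moment assumptions; see Rio \cite{Ri} and Zaitsev \cite{Za25}, who also discusses a possible multidimensional extension. In the multidimensional strong approximations of \cite{Za02}, the scale of the exponential tail grows as a power of $d$. In \eqref{eq:maintail} it does not depend on $d$. Passing through an intermediate law with the same third moments is a known device: see \cite{Ri}, and \cite{Zhi} for intermediate laws with a Gaussian component.
\end{rem}

\section{Appendix}

The first lemma is a consequence of known moment estimates for vector-valued Gaussian quadratic forms \cite{La,ALM}. We give a short proof from the Gaussian $L^q$-Poincar\'e inequality
\begin{equation}\label{eq:Lq}
\|f(G)-\bbe f(G)\|_q\le\sqrt{q-1}\,\|\nabla f(G)\|_q,\qquad q\ge2 .
\end{equation}
It is proved in \cite[Proposition 2.2]{AH} for Schwartz functions. By approximation, it holds for locally Lipschitz functions whose gradient grows at most polynomially.

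\begin{lem}\label{lem:quadratic}
Let $(B_i)$ be a finite family of symmetric $d\times d$ matrices and let $A,\beta\geq 0$. Assume that, for all $x\in\bbr^d$ and all symmetric matrices $B$,
\[
\sum_i\|B_i\|_{HS}^2\le A^2,\qquad\sum_i\|B_ix\|^2\le\beta^2\|x\|^2,\qquad\sum_i\langle B_i;B\rangle^2\le\beta^2\|B\|_{HS}^2 .
\]
Let $F(x)=(\langle B_i;H_2(x)\rangle)_i$. Then $\|F(G)\|_q\le3A+4q\beta$ for all $q\ge2$.
\end{lem}

\begin{proof}
Let $\rho(x)=\sup\{\|\sum_iz_iB_ix\|:\sum_iz_i^2\le1\}$. This seminorm is at most $\beta\|x\|$, so it is $\beta$-Lipschitz. Its square is the operator norm of the Gram matrix of the vectors $B_ix$. Therefore
\[
\bbe\rho(G)^4\le\sum_{i,k}\bbe\langle B_iG;B_kG\rangle^2\le\sum_{i,k}\langle B_i;B_k\rangle^2+2\Tr\Big[\Big(\sum_iB_i^2\Big)^2\Big]\le3\beta^2A^2 .
\]
By \eqref{eq:Lq}, $\|\rho(G)\|_q\le3^{1/4}\sqrt{\beta A}+\beta\sqrt q$. The gradient of $\|F\|$ has norm at most $2\rho$ almost everywhere, and $\bbe\|F(G)\|\le\sqrt2A$. A second use of \eqref{eq:Lq} gives
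\[
\|F(G)\|_q\le\sqrt2A+2\cdot3^{1/4}\sqrt{q\beta A}+2q\beta\le3A+4q\beta .\qedhere
\]
\end{proof}

The last lemma allowed us to reduce to bounded Poincar\'e constants. The idea of separating the linear part of a test function in order to improve on subadditivity is found in \cite{Co}.

\begin{lem}\label{lem:block}
Let $X_1,\dots,X_k$ be independent isotropic vectors with $C_P(X_i)\le U$. Then
\[
C_P(X_1+\dots+X_k)\le2k+2U .
\]
\end{lem}

\begin{proof}
Let $u\in\mathcal P$ and $a=\bbe\nabla u(X_i)$. Split $u$ into $\langle a;\cdot\rangle$ and $u-\langle a;\cdot\rangle$, and apply \eqref{eq:P} to the second part:
\begin{equation}\label{eq:split}
\Var u(X_i)\le2\|a\|^2+2U\big(\bbe\|\nabla u(X_i)\|^2-\|a\|^2\big).
\end{equation}
Let $f\in\mathcal C_c^\infty(\bbr^d)$. For $0\le i\le k$, put $f_i(x)=\bbe f(x+X_{i+1}+\dots+X_k)$ and $v_i=\bbe\|\nabla f_i(X_1+\dots+X_i)\|^2$. By Jensen's inequality, $v_i\le v_k$. Decompose the variance along the martingale $f_i(X_1+\dots+X_i)$, and apply \eqref{eq:split} conditionally on $X_1,\dots,X_{i-1}$. This gives
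\[
\Var f(X_1+\dots+X_k)\le\sum_{i=1}^k\big(2v_{i-1}+2U(v_i-v_{i-1})\big)\le(2k+2U)v_k .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALM} R. Adamczak, R. Lata{\l}a and R. Meller. Hanson--Wright inequality in Banach spaces. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020.
\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.
\bibitem{AH} B. Arras and C. Houdr\'e. Covariance representations, $L^p$-Poincar\'e inequalities, Stein's kernels and high dimensional CLTs. arXiv:2204.01088, 2022.
\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
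\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{Bo20} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{Bo24} T. Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248, version of April 2024.
\bibitem{Co} T. A. Courtade. Bounds on the Poincar\'e constant for convolution measures. arXiv:1807.00027, 2018.
\bibitem{CFP} T. A. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55, 2019.
\bibitem{FK} X. Fang and Y. Koike. Sharp high-dimensional central limit theorems for log-concave distributions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 2024.
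\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.
\bibitem{Fa} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.} 47, 2019.
\bibitem{GS} F. G\"otze and H. Sambale. Higher order concentration in presence of Poincar\'e-type inequalities. In \emph{High Dimensional Probability VIII}, Birkh\"auser, 2019.
\bibitem{LA} S. Laha and M. Austern. A novel transport divergence with applications to strong coupling inequalities and efficient concentration inequalities. arXiv:2612.04286, 2026.
\bibitem{La} R. Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34, 2006.
\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25, 2015.
\bibitem{Ma} T. Maitre. A dimension-free bound for the entropic central limit theorem. arXiv:2612.22618, 2026.
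\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{Ri} E. Rio. Upper bounds for minimal distances in the central limit theorem. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 45, 2009.
\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk} 2, 2000.
\bibitem{SZ} Z. Song and X. Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447, 2026.
\bibitem{Za02} A. Yu. Zaitsev. Estimates for the strong approximation in multidimensional central limit theorem. arXiv:math/0304373, 2003.
\bibitem{Za25} A. Yu. Zaitsev. Estimates of transport distance in the central limit theorem. arXiv:2511.02033, 2025.
\bibitem{Zh} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
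\bibitem{Zhi} M. Zhilova. Nonclassical Berry--Esseen inequalities and accuracy of the bootstrap. \emph{Ann. Statist.} 48, 2020.
\end{thebibliography}

\end{document}
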